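# Oversampled A/D Conversion of Bandlimited Gaussian Signals: Error Floors, Anomalous Exponents, and the $1/r^2$ Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consistent reconstruction has been conjectured to give $O(1/r^2)$ mean-squared error (MSE) in A/D conversion with oversampling ratio $r$. This law is examined here for long records, with a uniform quantizer and no dither. The signal is periodic, stationary, and Gaussian, with a spectrum that is continuous and strictly positive on its band. The period tends to infinity before $r$ does. The outcome is shown to depend on the ratio $\rho$ of the mean rate of threshold crossings to the Nyquist rate. If $\rho<1$, the MSE of every reconstruction method stays above a positive constant. If $\rho>1$, every consistent reconstruction has error $O(1/r)$ in probability at each instant, and its MSE decays at least as a power of $r$. The best exponent attainable by any method, however, tends to zero as $\rho$ decreases to one. Thus the $1/r^2$ law fails on an interval of step sizes on which the error does tend to zero. For every sufficiently small fixed step size, the law is proven to hold for all consistent reconstructions and to be optimal in its dependence on $r$.**

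***Index Terms*—A/D conversion, consistent reconstruction, frames, Gaussian processes, level crossings, MSE bounds, oversampling.**

## I. Introduction

Oversampling is the standard way to obtain an accurate description of a signal from a coarse quantizer. For the simplest converter, a sampler followed by a uniform quantizer, the accuracy that can be gained has remained unclear even for Gaussian signals, the model used by Bennett [2] in 1948. This paper shows that the answer is governed by how often the signal crosses the thresholds of the quantizer.

Measure time in Nyquist intervals, so that a bandlimited signal of period $N$ has $N$ degrees of freedom. Taking $rN$ samples per period expands the signal in a tight frame of $\mathbb R^N$ with redundancy $r$. This is the main example of Goyal, Vetterli, and Thao [1]. They conjectured that, under general conditions, every *consistent* reconstruction, meaning one that reproduces the quantized samples, has $O(1/r^2)$ MSE. A converter runs for a very long time at a fixed $r$. Does the law survive as $N\to\infty$? If not, what replaces it?

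Earlier results do not decide this. Thao and Vetterli [3] obtained $O(1/r^2)$ squared error for a fixed signal with at least $N$ threshold crossings, with a constant that depends on the signal. Proposition 3 of [1] guarantees enough crossings when the amplitude is of order $N$ times the step size. Lower bounds of order $1/r^2$ appear in [1] and [4]. For nonperiodic signals, Cvetković and Vetterli [5] assume that the crossings form a set of stable sampling, and sufficiently regular crossings can be forced with a deterministic dither [6]. Other work models the quantization error as independent uniform noise [7]–[9]. A long Gaussian record meets none of these conditions, because it contains long stretches with few crossings or none.

Section II defines the model and the normalized crossing rate $\rho$. Section III-A proves that consistent reconstruction has polynomially small MSE whenever $\rho>1$, and that the $1/r^2$ law holds for fine quantization. Section III-B proves that there is an error floor whenever $\rho<1$, and that no method attains the $1/r^2$ law when $\rho$ is slightly above one. The idea of comparing the crossing rate with the Nyquist rate comes from [3] and [5]. To our knowledge, the four theorems below, whose constants do not depend on $N$, are new.

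Throughout, $N\ge3$ is odd and $r\ge4$ is an integer. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they may depend on the spectrum and the quantizer, but they never depend on $N$, $r$, or time. We write $\ln_+x=\max\{\ln x,0\}$.

## II. Harmonic Frames and Threshold Crossings

### A. The Converter

*1) Signals:* Let $\mathcal B_N$ be the space of real trigonometric polynomials with frequencies $\omega_k=2\pi k/N$, $|k|<N/2$, and norm $\|h\|^2=\int_0^Nh^2$. For $h\in\mathcal B_N$ and all real $a$ and $t$,

$$\|h\|^2=\sum_{j=0}^{N-1}h(a+j)^2,\qquad |h^{(m)}(t)|\le\pi^m\|h\|. \tag{1}$$

Fix an even, continuous spectrum $S$ on $[-\pi,\pi]$ with

$$0<S_-\le S(\omega)\le S_+,\qquad \frac1{2\pi}\int_{-\pi}^{\pi}S(\omega)\,d\omega=1 .$$

Let $\Gamma$ be the operator on $\mathcal B_N$ that multiplies frequency $\omega_k$ by $S(\omega_k)$. The signal is $f=\Gamma^{1/2}\xi$, where $\xi$ is a standard Gaussian vector in $\mathcal B_N$. By (1), the values $\xi(a+j)$, $0\le j<N$, are independent standard normal variables. As $N\to\infty$, the covariance of $f$ converges to that of the unit-power stationary process with spectrum $S$.

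*2) Quantization and Reconstruction:* The quantizer $Q$ has step size $\Delta$, thresholds $\mathcal U=\Delta(\mathbb Z+\vartheta)$ for a fixed offset $\vartheta$, and cells $[u,u+\Delta)$, $u\in\mathcal U$. The points of $r^{-1}\mathbb Z$ are called *samples*. The output $\hat y$ consists of $Q(f(s))$ for the $rN$ samples $s\in[0,N)$. This is the quantized frame expansion of [1, Sec. II-A2].

A signal $g\in\mathcal B_N$ is consistent if it has the same output as $f$. Let

$$w(t)=\sup\{|g(t)-f(t)|:\ g\text{ is consistent}\}$$

and define

$$D_N(r)=\frac1NE\big\|f-E[f\mid\hat y]\big\|^2,\qquad \overline D_N(r)=\frac1N\int_0^NE\,w(t)^2\,dt .$$

No method has MSE below $D_N(r)$, and no consistent method has MSE above $\overline D_N(r)$.

If $g$ is consistent and $h=g-f$, then $|h|\le\Delta$ at every sample. Bernstein's inequality gives $\|h\|_\infty\le\Delta+(\pi/2r)\|h\|_\infty$, so

$$w(t)\le2\Delta. \tag{2}$$

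*3) The Order of Limits:* With positive probability, $f$ lies in a small ball around a constant signal whose value is interior to a quantizer cell. All signals in this ball have the same output for every $r$. Hence $\inf_rD_N(r)>0$ for each fixed $N$. This is why the upper bounds below contain a term $e^{-cN}$, and why we let $N\to\infty$ first.

### B. The Crossing Rate

Let $\lambda=(2\pi)^{-1}\int_{-\pi}^{\pi}\omega^2S(\omega)\,d\omega$. By Rice's formula [10], the mean number of threshold crossings of $f$ per unit time converges, as $N\to\infty$, to

$$\rho=\rho(\Delta)=\frac{\sqrt\lambda}{\pi}\sum_{u\in\mathcal U}e^{-u^2/2}. \tag{3}$$

This function is smooth and has a negative derivative. It tends to infinity as $\Delta\to0$. Since $\lambda<\pi^2$, it is less than one for large $\Delta$. There is therefore a unique critical step size $\Delta_c$ with $\rho(\Delta_c)=1$.

For example, a flat spectrum has $\lambda=\pi^2/3$, and Poisson summation gives

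$$\rho=\frac{\sqrt{2\pi/3}}{\Delta}\Big(1+2\sum_{m\ge1}e^{-2\pi^2m^2/\Delta^2}\cos2\pi m\vartheta\Big).$$

In this case $\Delta_c$ is about $1.447$ times the root-mean-square amplitude, for every offset.

### C. A Limit on All Methods

We will need a version of the lower bounds of [1] and [4] that applies to our source uniformly in $N$.

*Proposition 1. MSE Lower Bound:* There is a $c>0$, depending only on $S$, such that $D_N(r)\ge c\min\{\Delta,1\}^2/r^2$.

*Proof:* See Appendix I-A. □

## III. Error Bounds for Long Records

### A. Upper Bounds for Consistent Reconstruction

*1) Crossing Rates Above the Nyquist Rate:* Near a crossing of $f$, a consistent signal must cross the same threshold, so the error there is of order $1/r$. The difficulty is to pass from the irregular set of crossings to all times.

*Theorem 1. Power Law:* If $\rho>1$, there is a $p\in(0,2]$, depending on the spectrum and the quantizer, such that for all $N$, $r$, and $t$,

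$$E\,w(t)^p\le C\big(r^{-p}+e^{-cN}\big). \tag{4}$$

Consequently $\overline D_N(r)\le C(r^{-p}+e^{-cN})$.

*Proof:* See Appendix I-B. □

By Markov's inequality, for all $x>0$,

$$\limsup_{N\to\infty}P\big(w(t)>x/r\big)\le Cx^{-p}. \tag{5}$$

So at a typical instant the error is $O(1/r)$, however slightly $\rho$ exceeds one. Whether the MSE is $O(1/r^2)$ depends on the tail in (5).

*2) Fine Quantization:* When $\Delta$ is small, stretches with few crossings are rare enough that they do not affect the order of the MSE.

*Theorem 2. The $1/r^2$ Law:* There are $\Delta_0,c,C>0$, depending only on $S$, such that for $\Delta\le\Delta_0$ and all $N$ and $r$,

$$\frac{c\Delta^2}{r^2}\le D_N(r)\le\overline D_N(r)\le C\Big(\frac1{r^2}+e^{-cN}\Big).$$

*Proof:* See Appendix I-C. □

For these sources and step sizes, this is the long-record form of the conjecture in [1]. The required ratio of amplitude to step size does not grow with $N$. The value of $\Delta_0$ given by the proof is extremely small and is not an estimate of where the law begins to hold.

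### B. Lower Bounds for Optimal Reconstruction

*1) Crossing Rates Below the Nyquist Rate:* When $\rho<1$, the crossings supply fewer equations than there are unknowns. This alone does not give a lower bound uniform in $N$, because the output also supplies inequalities between the crossings. The next theorem shows that these cannot make up the deficit.

*Theorem 3. Error Floor:* If $\rho<1$, there is a $c>0$ such that $D_N(r)\ge c$ for all $N$ and $r$.

*Proof:* See Appendix I-D. □

*2) Nearly Critical Crossing Rates:* Suppose $\rho=1+\epsilon$. Reducing the amplitude by a fraction of order $\epsilon$ on a window of length $L$ makes the crossing rate there subcritical. The cost in probability is only $e^{-O(\epsilon^2L)}$. If $L$ is a sufficiently large multiple of $\ln r$, the window can hide a perturbation that changes no quantized sample.

*Theorem 4. Failure of the $1/r^2$ Law:* There are $\epsilon_0,C_0>0$, depending only on $S$ and $\vartheta$, with the following property. If $0<\epsilon\le\epsilon_0$ and $1\le\rho\le1+\epsilon$, then

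$$D_N(r)\ge r^{-C_0\,\epsilon\ln(1/\epsilon)}$$

for all sufficiently large $r$ and all $N\ge C_\epsilon\ln r$, where $C_\epsilon$ depends only on $\epsilon$.

*Proof:* See Appendix I-E. □

### C. The MSE Exponent

Define

$$\gamma_-=\liminf_{r\to\infty}\frac{-\ln\limsup_N\overline D_N(r)}{\ln r},\qquad \gamma_+=\limsup_{r\to\infty}\frac{-\ln\liminf_ND_N(r)}{\ln r}.$$

Every consistent method has MSE exponent at least $\gamma_-$, and no method has exponent above $\gamma_+$. By (2) and Proposition 1, $0\le\gamma_-\le\gamma_+\le2$. Table I collects the consequences of Theorems 1–4.

**TABLE I. Behavior of the MSE for long records**

| Regime | Exponent |
|---|---|
| $\rho<1$ | $\gamma_-=\gamma_+=0$, with a positive error floor |
| $\rho=1$ | $\gamma_-=\gamma_+=0$ |
| $1<\rho\le1+\epsilon_0$ | $0<\gamma_-\le\gamma_+\le C_0(\rho-1)\ln\frac1{\rho-1}$ |
| Any $\rho>1$ | $\gamma_->0$ |
| $\Delta\le\Delta_0$ | $\gamma_-=\gamma_+=2$ |

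An exponent $\gamma$ corresponds to about $3\gamma$ dB per octave of oversampling. Just above the critical crossing rate, the MSE of the optimal decoder therefore improves by only a small fraction of a decibel per octave. By (5), the bound on the typical error still improves by 6 dB per octave.

## IV. Conclusions

For long Gaussian records with a continuous positive spectrum, oversampling drives the MSE of an undithered uniform quantizer to zero when the crossing rate exceeds the Nyquist rate. It cannot do so when the crossing rate is lower. The $1/r^2$ law of [1] holds for all sufficiently fine quantizers, but it does not begin at this threshold. In an intermediate range the MSE is dominated by rare events, and its exponent is positive but arbitrarily small.

We have not shown that $\gamma_-=\gamma_+$ in the intermediate range, located the step size at which the exponent reaches two, or decided whether there is a floor at $\rho=1$. The two bounds in Theorem 2 also differ in their dependence on $\Delta$.

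## Appendix I: Proofs

We use the following fact several times. Let $f$ be a centered Gaussian vector in $\mathcal B_N$ with covariance at most $S_+I$. By (1), $f^{(m)}(t)$ has variance at most $S_+\pi^{2m}$. On a unit interval $J$ we have $\max_J|g|\le\int_J(|g|+|g'|)$. Hence each moment of $\max_J|f'|$ and $\max_J|f''|$ is bounded uniformly in $N$ and $J$.

### A. Proposition 1

Let $a=\sqrt{S_-}\min\{\Delta,1\}/r$. Write $f=f_0+a\zeta$, where $f_0$ and $\zeta$ are independent centered Gaussian vectors and $\zeta$ is standard. The density $\phi$ of $f_0(s)$ is normal with variance at least $S_-/2$, so $\sum_u\phi(u-z)\le C+1/\Delta$ for all $z$.

The output is determined by the indicators of the events $f(s)\ge u$. With $H_2$ the binary entropy in nats and $\Phi$ the normal distribution function,

$$H(\hat y\mid f_0)\le\sum_s\sum_uE\,H_2\Big(\Phi\Big(\frac{u-f_0(s)}a\Big)\Big)\le rNa\Big(C+\frac1\Delta\Big)\int H_2(\Phi(z))\,dz\le CN .$$

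By the Gaussian rate–distortion bound, any estimate of $\zeta$ from $(\hat y,f_0)$ has expected squared error at least $Ne^{-2C}$. Hence $D_N(r)\ge a^2e^{-2C}$, where $C$ depends only on $S$. □

### B. Theorem 1

The first lemma is a quantitative form of the classical use of Jensen's formula to bound the density of zeros of a bandlimited function [11].

*Lemma 1:* Let $h$ be entire, let $t$ be real, and suppose $|h(z)|\le He^{\pi|\operatorname{Im}z|}$ on the circle $|z-t|=L$. Let $t_1<\dots<t_n$ lie in $[t-L,t+L]$, with gaps at least $\sigma$. Suppose $|h(t_i)|\le\eta$ for all $i$ and

$$\sum_i\ln\frac{L}{|t_i-t|}\ge(2+\epsilon)L$$

for some $\epsilon>0$. Then $|h(t)|\le2\eta e^{4L/\sigma}+He^{-\epsilon L}$.

*Proof:* Let $P$ be the Lagrange polynomial interpolating $h$ at the $t_i$. For $|z-t|\le L$,

$$|P(z)|\le\eta\sum_{i=1}^n\frac{(2L/\sigma)^{n-1}}{(i-1)!\,(n-i)!}=\eta\frac{(4L/\sigma)^{n-1}}{(n-1)!}\le\eta e^{4L/\sigma}=:\eta' .$$

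If $h(t)=P(t)$, we are done. Otherwise apply Jensen's formula to $h-P$, which vanishes at every $t_i$. The mean of $\pi|\operatorname{Im}z|$ on the circle is $2L$, so

$$\ln|h(t)-P(t)|\le\ln(H+\eta')+2L-(2+\epsilon)L .$$

The claim follows. □

Now fix $0<\tau'<\tau$ with $1/\tau$ an integer, and fix $\delta>0$. Put $\sigma=\tau-\tau'$ and $J_j=[j\tau,j\tau+\tau']$. Call $j$ *active* if some threshold lies between $f(j\tau)$ and $f(j\tau+\tau')$, at distance at least $\delta$ from both.

*Lemma 2:* Let $j$ be active, let $|f'|\le B$ on $J_j$, and let $g$ be consistent. Then some $t_j\in J_j$ satisfies $|g(t_j)-f(t_j)|\le C_1B/r$, where $C_1=\max\{1,2\Delta/\delta\}$.

*Proof:* If $B/r\ge\delta$, use (2). Otherwise $\tau'\ge2\delta/B>2/r$, and the values of $f$ at the first and last samples in $J_j$ lie on opposite sides of a threshold $u$. There are then two consecutive samples in $J_j$ with $f<u$ at one and $f\ge u$ at the other. The same holds for $g$. So there are points $t'$ and $t_j$ between these samples with $f(t')=g(t_j)=u$, and

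$$|g(t_j)-f(t_j)|=|f(t')-f(t_j)|\le B/r. \qquad\square$$

For integers $k$ and $L$, let

$$\Sigma_k(L)=\sum_{j\text{ active}}\ln_+\frac{L}{1+|j\tau-k|}.$$

Its distribution does not depend on $k$.

*Lemma 3:* Suppose there are $\epsilon,b>0$ and integers $L_0,N_0$ such that

$$P\big(\Sigma_0(L)<(2+\epsilon)L\big)\le e^{-bL}\qquad\text{for }N\ge N_0,\ \ L_0\le L\le N/4. \tag{6}$$

Then (4) holds for every $0<p<b\sigma/8$. The constants depend only on $S,p,\epsilon,b,\sigma,L_0,N_0$ and on upper bounds for $\Delta$ and $C_1$.

*Proof:* Fix an integer $A\ge2/p$. Increase $L_0$ so that $(1+L)^Ae^{-\epsilon L}\le1/2$ for $L\ge L_0$. By (2), we may assume that $N\ge N_0$ and that $L_*=\lfloor N/4\rfloor\ge L_0$.

Let $\mathcal E$ be the event that $\Sigma_k(L_*)\ge(2+\epsilon)L_*$ for every $k$. By periodicity, $P(\mathcal E^c)\le Ne^{-bL_*}$. By (2), the event $\mathcal E^c$ contributes at most $Ce^{-cN}$ to (4). On $\mathcal E$, let $L_k$ be the least integer $L\ge L_0$ with $\Sigma_k(L)\ge(2+\epsilon)L$. Put

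$$B_k(L)=\max_{[k-L,k+L]}|f'|,\qquad Z_k=B_k(L_k)\,e^{4L_k/\sigma}.$$

Let $g$ be consistent, let $h=g-f$, and define the finite quantity

$$\|h\|_*=\sup_{t\in\mathbb R}\frac{|h(t)|}{|t+\mathrm i|^A}.$$

The function $e^{\mathrm i\pi z}h(z)/(z+\mathrm i)^A$ is analytic in the upper half-plane and tends to zero at infinity there. By the maximum principle,

$$|h(z)|\le\|h\|_*\,|z+\mathrm i|^Ae^{\pi\operatorname{Im}z},\qquad\operatorname{Im}z\ge0 .$$

Also $|h(\bar z)|=|h(z)|$. So the growth condition of Lemma 1 holds with $H=\|h\|_*|t+\mathrm i|^A(1+L)^A$.

Take $t\in[k,k+1]$ and $L=L_k$. Use the points $t_j$ of Lemma 2 for the active $j$ with $1+|j\tau-k|<L$. They are $\sigma$-separated and satisfy $|t_j-t|\le1+|j\tau-k|$. Their intervals $J_j$ lie in $[k-L,k+L]$. Lemma 1 therefore gives

$$|h(t)|\le\frac{2C_1Z_k}{r}+\frac12\|h\|_*|t+\mathrm i|^A .$$

Divide by $|t+\mathrm i|^A$, take the supremum over $t$, and absorb the last term on the left. On $\mathcal E$, every consistent $g$ thus satisfies

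$$\|h\|_*^p\le Cr^{-p}\sum_{k\in\mathbb Z}\frac{Z_k^p}{(1+|k|)^2}. \tag{7}$$

We have $E\,B_k(L)^{2p}\le CL$. By (6), $P(\mathcal E,\,L_k=L)\le e^{-b(L-1)}$ for $L_0<L\le L_*$. The Cauchy–Schwarz inequality now gives

$$E[Z_k^p;\mathcal E]\le C\sum_{L\ge L_0}\sqrt L\;e^{4pL/\sigma-bL/2}\le C .$$

Taking expectations in (7) proves (4) for $t\in[0,1]$. Invariance under integer shifts extends it to all $t$. □

*Proof of the Theorem:* It remains to verify (6). We count crossings that are stable under perturbation and apply Gaussian concentration, an idea used for nodal domains by Nazarov and Sodin [12].

Choose $\epsilon>0$ with $\rho>1+2\epsilon$. For real $x\le y$, put

$$m(x,y)=m(y,x)=\max_{u\in\mathcal U}\big(\min\{u-x,\ y-u\}\big)_+ .$$

This function is 1-Lipschitz in the maximum norm. Let

$$\psi_j=\min\Big\{1,\ \big(\delta^{-1}m(f(j\tau),f(j\tau+\tau'))-1\big)_+\Big\}.$$

Then $\psi_j$ is at most the indicator that $j$ is active.

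Consider the limiting law of $(f(0),f(\tau'))$ as $N\to\infty$. The midpoint and the difference of these two variables are independent. As $\tau'\to0$, the variance of the midpoint tends to one, and that of the difference divided by $\tau'$ tends to $\lambda$. Conditioning on the difference and using Fatou's lemma,

$$\liminf_{\tau'\to0}\frac{P\big(m(f(0),f(\tau'))>0\big)}{\tau'}\ge\sqrt{\frac{2\lambda}\pi}\sum_u\frac{e^{-u^2/2}}{\sqrt{2\pi}}=\rho .$$

Choose, in this order, $\tau'/\tau$ close to one, $\tau$ small, $\delta$ small, and $N_0$ large. We then have $E\psi_j\ge(1+2\epsilon)\tau$ for all $N\ge N_0$.

Let $a_j=\ln_+\big(L/(1+|j\tau|)\big)$ and $\Psi=\sum_ja_j\psi_j\le\Sigma_0(L)$. Comparison with integrals gives $\tau\sum a_j=(2+o(1))L$ and $\sum a_j^2\le CL$. Hence $E\Psi\ge(2+3\epsilon)L$ for large $L$.

For $L\le N/4$, adding $v$ to $f$ changes $\Psi$ by at most

$$\delta^{-1}\sum_ja_j\big(|v(j\tau)|+|v(j\tau+\tau')|\big)\le C\sqrt L\,\|v\|,$$

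by (1) and the Cauchy–Schwarz inequality. So $\Psi$ is a $C\sqrt L$-Lipschitz function of $\xi$. An $\ell$-Lipschitz function of a standard Gaussian vector falls $x$ below its mean with probability at most $e^{-x^2/2\ell^2}$ [13]. Taking $x=2\epsilon L$ gives (6) for some $b>0$.

Lemma 3 yields (4) for some $p\in(0,2]$. The bound on $\overline D_N(r)$ follows from $w^2\le(2\Delta)^{2-p}w^p$. □

### C. Theorem 2

The lower bound is Proposition 1. For the upper bound, take $\tau=1/16$, $\tau'=\sigma=1/32$, $\delta=\Delta/2$, and $\epsilon=1$. By Lemma 3, it suffices to prove (6) with $b=513$. If $j$ is not active, then

$$|f(j\tau+\tau')-f(j\tau)|<2\Delta. \tag{8}$$

Let $15\le L\le N/4$ and $m=\lfloor L/4\rfloor$. The $32m$ indices with $-m\le j\tau<m$ each have weight at least one in $\Sigma_0(L)$. If half of them are active, then $\Sigma_0(L)\ge16m\ge3L$. Otherwise one of the 16 residue classes of $j$ modulo 16 has at least $m$ inactive indices among its $2m$ members.

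Fix $m$ indices in one class. The corresponding times $t_l$ differ by integers. For real coefficients $c_l$, the variance of $\sum_lc_l\big(f(t_l+\tau')-f(t_l)\big)$ is

$$\frac4N\sum_kS(\omega_k)\sin^2\Big(\frac{\omega_k\tau'}2\Big)\Big|\sum_lc_le^{\mathrm i\omega_kt_l}\Big|^2 .$$

We have $\sin(\tau'x)\ge\tau'\sin x$ on $[0,\pi/2]$. So the covariance matrix of these increments dominates $S_-\tau'^2$ times that of the variables $\xi(t_l+1)-\xi(t_l)$. The latter matrix has determinant at least one, because in increasing order of $t_l$ each variable contains a new independent standard normal term.

The joint density of the increments is therefore at most $(2\pi S_-\tau'^2)^{-m/2}$. All $m$ of them satisfy (8) with probability at most $(64\Delta/\sqrt{S_-})^m$. A union bound gives

$$P\big(\Sigma_0(L)<3L\big)\le16\,\big(256\Delta/\sqrt{S_-}\big)^m .$$

Since $m\ge L/5$, this is at most $e^{-513L}$ when $\Delta\le\Delta_0(S)$. Here $C_1=4$, so the constants from Lemma 3 depend only on $S$. □

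### D. Theorem 3

Let $\Lambda$ be the periodic set of samples $s$ with $Q(f(s))\ne Q(f(s+1/r))$. It is determined by $\hat y$. Almost surely no sample value equals a threshold, so each $s\in\Lambda$ is followed by a crossing in $(s,s+1/r)$.

Put $d(s)=\min\{1,\operatorname{dist}(s,\Lambda)\}$. For each integer $j$, let $\kappa_j$ be the minimum of $1$ and the ratios

$$\operatorname{dist}(f(s),\mathcal U)/d(s)$$

over the samples $s\in[j,j+1)\setminus\Lambda$. The mean value theorem gives the following property.

**(M)** *If $h$ vanishes on $\Lambda\cap[j-1,j+2]$, and $|h|,|h'|<\kappa_j$ on $[j-1,j+2]$, then $f$ and $f+h$ have the same quantized samples in $[j,j+1)$.*

The next lemma shows that the margins $\kappa_j$ do not deteriorate as $r$ grows.

*Lemma 4:* Let $f$ be any centered Gaussian vector in $\mathcal B_N$ with covariance between $(S_-/2)I$ and $S_+I$. Then $P(\kappa_j<x^6)\le Cx$ for $0<x\le1/5$.

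*Proof:* The covariance matrix of $(f(t),f'(t))$ lies in a fixed compact set of positive definite matrices. Hence, for $y>0$,

$$P\big(\operatorname{dist}(f(t),\mathcal U)\le y\big)\le Cy,\qquad P\big(\operatorname{dist}(f(t),\mathcal U)\le y,\ |f'(t)|\le y\big)\le Cy^2. \tag{9}$$

Let $J=[j-1,j+2]$. Outside an event of probability $Cx$, the following three statements hold.

1. We have $|f'|,|f''|\le1/x$ on $J$.
2. At each $t\in J$, either $\operatorname{dist}(f(t),\mathcal U)\ge x^2$ or $|f'(t)|\ge x^2$.
3. At each sample $s\in[j,j+1)$, $\operatorname{dist}(f(s),\mathcal U)\ge x/r$.

The first follows from Markov's inequality, and the third from (9) and a union bound over $r$ samples. If the first holds and the second fails, both quantities in the second are at most $2x^2$ at some point of a grid of spacing $x^3$. By (9), this has probability at most $Cx^{-3}x^4$.

Assume all three statements. Take a sample $s\in[j,j+1)\setminus\Lambda$, let $u$ be the threshold nearest to $f(s)$, and put $y=|f(s)-u|$. If $y\ge x^6$, then $y/d(s)\ge x^6$.

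If $y<x^6$, then $1/r\le y/x<x^5$ and $|f'(s)|\ge x^2$. Thus $|f'|\ge x^2/2$ within distance $x^3/2$ of $s$. It follows that $f(t)=u$ at some $t$ with $|t-s|\le2y/x^2$. Since $2x^4+x^5\le x^3/2$, the signal is strictly monotone on $[t-1/r,t+1/r]$. So the sample just before $t$ belongs to $\Lambda$, and

$$d(s)\le2y/x^2+1/r\le3y/x^2 .$$

Again $y/d(s)\ge x^6$. □

*Proof of the Theorem:* By Section II-A3, we may assume that $N$ is large. Let

$$V=\{h\in\mathcal B_N:\ h=0\text{ on }\Lambda\},\qquad n=\dim V .$$

By (3), $En\ge(1-\rho)N/2$ for large $N$. Let $\mu_V$ be the standard Gaussian measure on $V$, and let $\Pi$ be the orthogonal projection onto $V$.

Write $f=f_0+\sqrt{S_-}\,\zeta$, where $f_0$ and $\zeta$ are independent centered Gaussian vectors and $\zeta$ is standard. Give the decoder $f_0$ and $\zeta-\Pi\zeta$ in addition to $\hat y$. Because $V$ is determined by $\hat y$, the conditional law of $\Pi\zeta$ is $\mu_V$ conditioned on the set $\mathcal C\subset V$ of values that reproduce $\hat y$. Put $X=-\ln\mu_V(\mathcal C)$. We claim that $EX\le CN$.

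Consider the symmetric set

$$\mathcal A=\big\{h\in V:\ |h^{(m)}(j)|\le e^{-16}\kappa_j(2\pi)^m\ \text{ for all }m\ge0,\ 0\le j<N\big\}.$$

By Taylor expansion, each $h\in\mathcal A$ satisfies $|h|,|h'|\le2\pi e^{4\pi-16}\kappa_j<\kappa_j$ on $[j-1,j+2]$. Since $S_-\le1$, property (M) gives $\Pi\zeta+\mathcal A\subset\mathcal C$. By the symmetry of $\mathcal A$,

$$\mu_V(\mathcal C)\ge e^{-\|\zeta\|^2/2}\mu_V(\mathcal A).$$

Šidák's inequality [14] states that a centered Gaussian measure gives an intersection of symmetric slabs at least the product of their measures. Under $\mu_V$, the variance of $h^{(m)}(j)$ is at most $\pi^{2m}$, by (1). With $\Phi$ the normal distribution function,

$$-\ln\mu_V(\mathcal A)\le-\sum_{j=0}^{N-1}\sum_{m\ge0}\ln\big(2\Phi(e^{-16}\kappa_j2^m)-1\big)\le C\sum_{j=0}^{N-1}\big(1+\ln^2\kappa_j\big).$$

For the last step, note that for each $j$ there are $O(1+|\ln\kappa_j|)$ terms in which the argument of $\Phi$ is below one. Each of these is $O(1+|\ln\kappa_j|)$, and the other terms have a bounded sum. Lemma 4 gives $E\ln^2\kappa_j\le C$, which proves the claim.

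The conditional density of $\Pi\zeta$ is at most $(2\pi)^{-n/2}e^X$. Its differential entropy is therefore at least $(n/2)\ln2\pi-X$. Since a Gaussian maximizes entropy for a given variance, the trace of its conditional covariance is at least $e^{-1}ne^{-2X/n}$, interpreted as zero when $n=0$.

The function $ne^{-2X/n}$ is jointly convex on $n,X\ge0$, increasing in $n$, and decreasing in $X$. By Jensen's inequality,

$$N\,D_N(r)\ge\frac{S_-}{e}\,(En)\exp\Big(-\frac{2EX}{En}\Big)\ge cN. \qquad\square$$

### E. Theorem 4

We need a subspace of dimension nearly $L$ whose elements are negligible outside a window of length $L$. The existence of such subspaces is classical [15]. The quantitative form below uses vanishing moments on dyadic blocks, as in multipole expansions [16].

*Lemma 5:* Let $0<\epsilon\le1/2$, and put

$$\nu=\lceil2\log_2r\rceil,\qquad L=\lceil20\,\nu\,\epsilon^{-1}\log_2(1/\epsilon)\rceil .$$

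For $N\ge2L$ there is a subspace $V_0\subset\mathcal B_N$ with $(1-\epsilon)L\le\dim V_0\le L$. There are also numbers $\beta(s)$, indexed by the samples $s\in(L,N)$, with $\sum_s\beta(s)\le4L^{3/2}/r$, such that every unit vector $h\in V_0$ satisfies

$$\sum_{j=0}^Lh(j)^2=1,\qquad|h(s)|\le\beta(s).$$

*Proof:* Divide $[\epsilon L/4,L/2]$ at the points $2^k\epsilon L/4$, and reflect this division about $L/2$. This splits the integers in $[\epsilon L/4,L-\epsilon L/4]$ into at most $6\log_2(1/\epsilon)$ blocks.

Consider the real sequences $(a_j)$ on these integers that are orthogonal, on each block, to all polynomials of degree less than $\nu$. They form a space of dimension at least

$$(1-\epsilon/2)L-1-6\nu\log_2(1/\epsilon)\ge(1-\epsilon)L .$$

For such a sequence with $\sum a_j^2=1$, let

$$h_0(t)=\frac{\sin\pi t}{\pi}\sum_j\frac{a_j}{t-j}.$$

Let $t\notin[0,L]$ be at distance $x$ from $[0,L]$. If $z$ is the center of the interval defining a block, the orthogonality gives

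$$\sum_{j\in\text{block}}\frac{a_j}{t-j}=\sum_{j\in\text{block}}\frac{a_j}{t-j}\Big(\frac{j-z}{t-z}\Big)^{\nu}.$$

By construction, $|t-j|\ge1$ and $|j-z|/|t-z|\le1/(2+x/L)$. Since $\sum|a_j|\le\sqrt L$,

$$|h_0(t)|\le\beta_0(t):=\sqrt L\;2^{-\nu}\Big(1+\frac x{2L}\Big)^{-2}.$$

Thus $h_0$ is integrable, and its spectrum lies in $[-\pi,\pi]$. Its periodization $h(t)=\sum_mh_0(t+mN)$ belongs to $\mathcal B_N$. On the integers of one period, $h(j)=(-1)^ja_j$, with $a_j=0$ outside the blocks. So $\|h\|=1$ by (1).

Let $V_0$ be the span of these periodizations, and let $\beta(s)=\sum_m\beta_0(s+mN)$. Summing $\beta_0$ over all samples outside $[0,L]$ gives at most $4rL^{3/2}2^{-\nu}\le4L^{3/2}/r$. □

*Proof of the Theorem:* Take $L$, $V_0$, and $\beta$ from Lemma 5, with $N\ge2L$. Note that $L\to\infty$ as $r\to\infty$.

*i) Lowering the crossing rate.* Since $\rho'(\Delta_c)<0$, we can choose $\epsilon_0$ and $C_2$, depending only on $S$ and $\vartheta$, so that $\theta=C_2\epsilon$ satisfies

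$$\theta\le1/4,\qquad\rho\big(\Delta/(1-\theta)\big)\le1-4\epsilon .$$

Let $\tilde P$ be the law under which $\xi(0),\dots,\xi(L)$ have variance $v=(1-\theta)^2$, the other $\xi(j)$ have variance one, and all are independent centered Gaussians. Lemma 4 and (9) apply under $\tilde P$. Also,

$$E\big(d\tilde P/dP\big)^2=\big(1-(1-v)^2\big)^{-(L+1)/2}\le e^{4\theta^2(L+1)}. \tag{10}$$

Write $f(t)=\sum_{j=0}^{N-1}\xi(j)G_N(t-j)$, where

$$G_N(t)=\frac1N\sum_k\sqrt{S(\omega_k)}\,e^{\mathrm i\omega_kt},$$

and put $g_N=G_N^2+G_N'^2$. Under $\tilde P$, the covariance of $(f(t),f'(t))$ is $vK_N+(1-v)R(t)$. Here $K_N\to\operatorname{diag}(1,\lambda)$ is the covariance under $P$, and $R(t)$ is positive semidefinite with trace $\sum_{j=L+1}^{N-1}g_N(t-j)$. Therefore

$$\int_0^L\operatorname{tr}R(t)\,dt\le\int_{-N/2}^{N/2}g_N(z)\min\{|z|+1,\,L+1\}\,dz. \tag{11}$$

The functions $g_N$ converge uniformly on bounded sets. By Parseval's identity, their integrals over a period converge to $1+\lambda$, which is the integral of their limit. Their tails are thus uniformly small, and (11) is $o(L)$, uniformly in $N\ge2L$.

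By Rice's formula [10], the mean crossing rate at time $t$ is $\sum_u\int|z|\,p_t(u,z)\,dz$, where $p_t$ is the density of $(f(t),f'(t))$. This is a continuous function of the covariance matrix, which ranges over a compact set of positive definite matrices. At $v\operatorname{diag}(1,\lambda)$ it equals $\rho(\Delta/(1-\theta))$. So for large $r$,

$$\tilde E\,\big|\Lambda\cap[-1,L+2]\big|\le(1-3\epsilon)L. \tag{12}$$

*ii) An event on which the output is ambiguous.* Let $\mathcal G$ be the event that the following four statements hold.

1. We have $|\Lambda\cap[-1,L+2]|<(1-\epsilon)L$.
2. For $0\le j\le L$, $\kappa_j\ge L^{-12}$.
3. At every sample $s\in(L,N)$, $\operatorname{dist}(f(s),\mathcal U)>\beta(s)$.
4. The projection of $\xi$ onto $\Gamma^{-1/2}V_0$ has norm at most $L$.

By (12) and Markov's inequality, the first has $\tilde P$-probability at least $2\epsilon$. The other three fail with probabilities at most $C/L$, $CL^{3/2}/r$, and $1/L$, by Lemma 4, (9), and Markov's inequality, respectively. Hence $\tilde P(\mathcal G)\ge\epsilon$ for large $r$. By (10) and the Cauchy–Schwarz inequality,

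$$P(\mathcal G)\ge\epsilon^2e^{-4\theta^2(L+1)}. \tag{13}$$

For each output $y$ that satisfies the first statement, choose a unit vector $h_y\in V_0$ vanishing on $\Lambda\cap[-1,L+2]$. This is possible by counting dimensions. Let $\alpha=L^{-12}/4$.

Suppose $f\in\mathcal G$ has output $y$. By (1), $|\alpha h_y|$ and $|\alpha h_y'|$ are less than $L^{-12}$ everywhere. Property (M) shows that adding $\alpha h_y$ changes no quantized sample in $[0,L+1)$. The third statement shows the same for $(L,N)$. So $f+\alpha h_y$ also has output $y$.

Let $\phi$ be the density of $f$ under $P$. By the fourth statement, for large $r$,

$$\frac{\phi(f+\alpha h_y)}{\phi(f)}\ge\exp\Big(-\frac{\alpha L}{\sqrt{S_-}}-\frac{\alpha^2}{2S_-}\Big)\ge\frac12 .$$

*iii) The resulting error.* Let $\hat f_y=E[f\mid\hat y=y]$ and $\|g\|_L^2=\sum_{j=0}^Lg(j)^2$. By (1) and invariance under integer shifts,

$$E\|\hat f_{\hat y}-f\|_L^2=(L+1)D_N(r).$$

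Let $\mathcal G_y$ be the part of $\mathcal G$ with output $y$. Both $\mathcal G_y$ and $\mathcal G_y+\alpha h_y$ lie in the set of signals with output $y$. Since $\|h_y\|_L=1$,

$$\begin{aligned}2(L+1)D_N(r)&\ge\sum_y\int_{\mathcal G_y}\Big[\|\hat f_y-f\|_L^2\,\phi(f)+\|\hat f_y-f-\alpha h_y\|_L^2\,\phi(f+\alpha h_y)\Big]\,df\\&\ge\frac{\alpha^2}{4}P(\mathcal G).\end{aligned}$$

Together with (13), this gives

$$D_N(r)\ge c\,\epsilon^2L^{-25}\exp\big(-4C_2^2\,\epsilon^2(L+1)\big).$$

By the choice of $L$, the quantity $\epsilon^2(L+1)$ is at most an absolute constant times $\epsilon\ln(1/\epsilon)\ln r$. For fixed $\epsilon$, the factor in front of the exponential is of order $(\ln r)^{-25}$. For large $r$ it is absorbed by increasing $C_0$ by one. □
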